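\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Ot}{\widetilde{O}}
\newenvironment{proc}[1]{\par\medskip\hrule\smallskip\noindent\textbf{#1}
\begin{enumerate}\itemsep0pt}{\end{enumerate}\hrule\medskip}

\title{Convex Minimization with $k$ Bad Directions\\ in $\kappa^{(k+3)/(k+5)}$ Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The nearly linear time geometric median algorithm of Cohen, Lee, Miller, Pachocki and Sidford rests on one observation: at every point the Hessian is well conditioned except in a single bad direction. We determine how much a structure of this kind is worth for an arbitrary convex function. Suppose that at every point the Hessian has condition number at most $\kappa$ once its $k$ smallest and $r$ largest eigenvalues are discarded. The outlying eigenvectors may rotate and the scale of the spectrum may change, with no bound on either rate.

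We show that for all fixed $k$ and $r$ the deterministic first order complexity of minimizing such a function in high dimension, to accuracy $\epsilon\le c/\sqrt\kappa$, is $\kappa^{(k+3)/(k+5)}$ up to powers of $\log(\kappa/\epsilon)$. Thus large outliers do not affect the exponent, whereas every bad direction removes part of the benefit of acceleration. For all $k$ and $r$ we give an algorithm that makes $\kappa\cdot\mathrm{poly}(k,r,\log\frac{\kappa}{\epsilon})$ queries, and we show that the linear dependence on $\kappa$ is necessary once $k$ reaches $\log\kappa$. The bounds do not depend on the dimension, and the work per query is linear in it.
\end{abstract}

\section{Introduction}

A basic question in convex optimization asks which functions on $\R^d$ can be minimized to high accuracy with a number of gradient evaluations independent of $d$. There are two classical answers. If all Hessian eigenvalues lie in one fixed interval $[w,\kappa w]$, then $O(\sqrt\kappa\log\frac1\epsilon)$ gradients suffice \cite{Nes83}. If the function is quadratic, then conjugate gradients also tolerate a few eigenvalues outside the interval, and the dependence on $\kappa$ is still $\sqrt\kappa$ \cite{AL86}.

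The geometric median objective $\sum_{i\in[n]}\|x-a^{(i)}\|$ fits neither answer. Its curvature is unbounded near the input points and can vanish along a line. Nevertheless Cohen, Lee, Miller, Pachocki and Sidford \cite{CLMPS} minimized it in time $O(nd\log^3\frac1\epsilon)$. They observed that all eigenvalues of the relevant Hessians but the smallest agree within a factor of two, and they called the exceptional eigenvector the \emph{bad direction}. Their interior point method also uses explicit formulas for a barrier and for its central path, together with a stability estimate for the Hessian. We ask whether the shape of the spectrum is enough by itself, and at what cost.

\begin{definition}\label{def}
A convex $C^2$ function $f$ is \emph{$(k,r,\kappa)$-conditioned} if for every $x$ in its domain there is $w(x)\ge0$ such that $\nabla^2f(x)$ has at most $k$ eigenvalues smaller than $w(x)$ and at most $r$ eigenvalues larger than $\kappa w(x)$. Uniform limits of such functions are also called $(k,r,\kappa)$-conditioned.
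\end{definition}

Nothing is assumed about $w$, about the sizes of the outliers, or about their eigenvectors. The geometric median objective is $(1,0,2)$-conditioned. Bad directions allow long curved valleys, and large outliers allow kinks such as those of a maximum of several functions.

We consider the standard black-box problem. A function $f$ is convex and $1$-Lipschitz on the ball $B(0,2)\subset\R^d$. A query returns its value and a subgradient at a point of that ball. We must output an \emph{$\epsilon$-minimizer}, meaning a point $x\in B(0,1)$ with $f(x)\le\min_{B(0,1)}f+\epsilon$.

\begin{theorem}\label{thm:upper}
There is a deterministic algorithm which, given $k,r\ge0$, $\kappa\ge1$ and $\epsilon\le\frac12$, finds an $\epsilon$-minimizer of any $(k,r,\kappa)$-conditioned function with
\[
N=\min\Big\{2^{O(k+r+1)}\,\kappa^{\frac{k+3}{k+5}},\ (k+r+2)^{O(1)}\,\kappa\Big\}\cdot\log^{O(1)}\frac{2\kappa}{\epsilon}
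\]
queries and $O(dN)$ further arithmetic operations.
\end{theorem}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $k\ge0$, $\kappa\ge2$, $d\ge2\kappa+k$ and $\epsilon\le c/\sqrt\kappa$. Every deterministic algorithm that finds an $\epsilon$-minimizer of every $(k,0,\kappa)$-conditioned $C^2$ function makes, in the worst case, at least
\[
\left\lfloor c\left(\frac{\kappa}{(k+1)\log^3\kappa}\right)^{\frac{k+3}{k+5}}\right\rfloor
\]
queries.
\end{theorem}

So the shape of the spectrum does suffice, and its cost follows a different law than for quadratics. The optimal exponent of $\kappa$ is $\frac23$ with one bad direction, $\frac57$ with two and $\frac34$ with three, for every fixed $r$. With $k=\lceil\log\kappa\rceil$ bad directions the complexity is linear in $\kappa$ up to logarithms, so no acceleration is possible.

When $k$, $r$ and $\kappa$ are constants, Theorem~\ref{thm:upper} uses polylogarithmically many gradients. This gives deterministic nearly linear time algorithms for a family of location problems that contains the geometric median (Appendix~\ref{app:location}). We have not optimized the logarithmic factors, and for the median itself they are worse than those of \cite{CLMPS}. We work in exact real arithmetic. The complexity of randomized algorithms remains open.

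\subsection{Previous Work}

Table~\ref{tab} lists the closest results. We know of no earlier bound that is independent of $d$ and polylogarithmic in $1/\epsilon$ for all $(1,0,2)$-conditioned functions.

\begin{table}[t]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
\textbf{Source}&\textbf{Cost}&\textbf{Setting}\\\hline\hline
Cutting planes, see \cite{NY83}&$O(d\log\epsilon^{-1})$&Any convex function\\\hline
Goffin \cite{Gof77}&$O(\kappa\log\epsilon^{-1})$&$k=r=0$, unconstrained\\\hline
Nesterov \cite{Nes83}&$O(\sqrt\kappa\log\epsilon^{-1})$&$k=r=0$, constant $w$\\\hline
Axelsson and Lindskog \cite{AL86}&$\Ot(\sqrt\kappa)$&Quadratics, fixed $k,r$\\\hline
Cohen et al.\ \cite{CLMPS}&$O(nd\log^3\epsilon^{-1})$ time&Geometric median\\\hline
\textbf{This paper}&$\widetilde\Theta(\kappa^{(k+3)/(k+5)})$&Definition~\ref{def}, fixed $k,r$\\\hline
\textbf{This paper}&$\kappa\cdot\mathrm{poly}(k,r,\log(\kappa/\epsilon))$&Definition~\ref{def}\\\hline
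\end{tabular}
\caption{\label{tab}High accuracy methods. Costs are in gradient queries unless stated otherwise.}
\end{table}

When $k=r=0$, the angle between $\nabla f(x)$ and $x-x_*$ has cosine at least $\kappa^{-1/2}$, so Goffin's analysis of the subgradient method applies \cite{Gof77}. The gradients of such functions are quasiconformal maps. Kovalev and Maldonado \cite{KM05} related this property to the roundness of sublevel sets, and our Lemma~\ref{lem:shape} is a counterpart that allows outliers.

The idea of treating a few slowly varying directions separately goes back to the ravine method of Gelfand and Tsetlin \cite{GT61}. Kelner, Marsden, Sharan, Sidford, Valiant and Yuan \cite{KMSSVY} asked whether the spectral adaptivity of conjugate gradients extends beyond quadratics. They proved that it does for sums of functions on fixed orthogonal subspaces. Doikov, Stich and Jaggi \cite{DSJ24} remove the largest eigenvalues from the complexity, assuming uniform bounds on the others and a bound on third derivatives. Zhang and Sra \cite{ZS25} and Lin and Zhang \cite{LZ26} prove linear convergence for functions with finitely many unknown smooth pieces, under uniform smoothness and growth bounds. In these works the curvature is measured against constants fixed in advance.

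Several of our tools have precedents. Reductions to optimization over small balls appear in \cite{CLMPS} and were developed in general by Carmon et al.\ \cite{CJJJLST}. Cutting planes in a growing subspace of gradients, with accuracy certificates, are studied by Gladin \cite{Gla26}. The lower bound starts from the resisting oracle of Nemirovski and Yudin \cite{NY83} and its local smoothing by Guzm\'an and Nemirovski \cite{GN15}. The count behind our exponent resembles the $M^{m+2}$ moves needed to spread mass to distance $M$ in $\Z^m$ \cite{PPTWZ,FPR18}, although we do not use those theorems.

\subsection{Overview of the Algorithm}

In this overview $k$ and $r$ are constants and $m=k+1$.

\subsubsection*{Subgradient Primer}

Suppose that the current error is $1$ and the minimizer is within distance $1$. Suppose also that at any point $v$ we can produce an affine lower bound on $f$ that has slope at most $\Gamma$ and is large at $v$. After $O(\Gamma^2)$ steps of online gradient descent, the average of these bounds is large on the whole ball. Hence the task is to keep producing either better points or lower bounds with small slope.

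\subsubsection*{Difficulties}

The scale $w(x)$ is unknown and may be huge at every point we query. The Hessian at one point says nothing about its neighbors, so computing the bad directions there is of no use. Moreover a sublevel set can be arbitrarily long in $k$ directions and arbitrarily thin in $r$ others.

\subsubsection*{Beyond a Single Iterate}

We first turn the pointwise hypothesis into a statement about finite distances. If $f$ is affine up to error $\gamma$ on an $m$-dimensional disc of radius $\mu$, then its approximate subgradients at the center agree up to $O(\sqrt\kappa\,\gamma/\mu)$, apart from $O(r+m)$ directions. The proof integrates the characteristic polynomial of the Hessian and compares volumes.

To manufacture such discs we keep many iterates, one above each point of an $m$-dimensional grid of spacing $\mu$. We lower their values in $\mu^{-2}$ stages of height $\gamma=\mu^2$. To update an iterate we average its neighbors. Either the average is already low enough, or $f$ is almost affine between the neighbors. In the second case a cheap local search gives a low point or a lower bound of slope $O(\sqrt\kappa\,\mu)$. All iterates send their lower bounds to one shared run of online gradient descent. The total cost is about
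\[
\mu^{-(m+2)}+\kappa\mu^2,
\]
and the best choice of $\mu$ gives $\kappa^{(m+2)/(m+4)}$.

\subsubsection*{Building an Algorithm}

This procedure solves problems of bounded radius. To cross long sublevel sets we collect their long chords in a subspace $V$ and run the ellipsoid method in $V$. A local solution yields a cut that is not parallel to $V$. We show that logarithmically many further local solutions either cancel the unwanted component or reveal a new long chord. If many long chords appear, we have found a larger flat disc, and we double the working radius.

\subsection{Overview of the Lower Bound}

The classical hard function is a maximum of $N$ affine pieces of slope about $\sqrt N$. We add to piece $t$ a cone $\beta\dist(x,F_t)$, where $F_t$ is a $k$-dimensional affine subspace through the $t$-th query. The curvature of the cones lets us smooth the maximum with $\kappa\approx N/\beta^2$. Each new cone must pass below all earlier answers, and this forces the answers to sink. In the dual picture, a new cone needs only a region of Gaussian measure about $\beta^{k+1}$ and height $\beta^2$. A Gaussian average therefore shows that the answers sink by $O(1)$ during $N\approx\beta^{-(k+3)}$ queries, which gives $\kappa\approx N^{(k+5)/(k+3)}$.

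\subsection{Paper Organization}

Section~\ref{sec:notation} fixes notation and Section~\ref{sec:structure} states the geometric lemmas. Section~\ref{sec:alg} gives the algorithm and Section~\ref{sec:lower} the lower bound. The proofs are in Appendices~\ref{app:structure}, \ref{app:alg} and~\ref{app:lower}. Appendix~\ref{app:location} treats location problems.

\section{Notation}\label{sec:notation}

\subsection{General Notation}

Norms are Euclidean, $P_V$ is the orthogonal projection onto $V$, and eigenvalues are ordered $\lambda_1\ge\lambda_2\ge\cdots$. We write $|S|$ for volume and $S^\circ=\{p:\ip py\le1\ \forall y\in S\}$ for the polar. An \emph{$m$-disc} is a closed ball in an $m$-dimensional affine subspace. We put
\[
D_V(z,\Lambda)=\{z+h:\ h\perp V,\ \|h\|\le\Lambda\}.
\]
A \emph{minorant} of $f$ is an affine function $\ell\le f$. The set $\partial_\gamma f(y)$ consists of the gradients of minorants with $\ell(y)\ge f(y)-\gamma$. An affine function \emph{separates $D$ from $K$} if it is positive on $D$ and nonpositive on $K$. We use the ellipsoid method with certificates in the following form.

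\begin{fact}[\cite{NOR10}]\label{fact:cert}
Let $Q\subset\R^p$ be a unit ball, a standard simplex, or a product of the two. Let $\psi$ be convex on $Q$, with an oracle whose subgradients have norm at most $L$. Using $\mathrm{poly}(p,\log(2+L/\delta))$ queries and arithmetic operations, one can find $x\in Q$ and a convex combination $\ell$ of the linearizations of $\psi$ at the queries such that $\psi(x)\le\min_Q\ell+\delta$.
\end{fact}

\subsection{Problem Notation}

We first remove the constraint. Subtract a constant so that $f(0)=0$.

\begin{lemma}\label{lem:extend}
Let $\tilde f(x)=\max\{f(x),\ f(x)+\|x\|^2-1,\ 3\|x\|^2-6\}$ on $B(0,2)$, and let $\tilde f(x)=3\|x\|^2-6$ elsewhere. If $f$ is $(k,r,\kappa)$-conditioned, then $\tilde f$ is $(k,r+2,\kappa)$-conditioned on $\R^d$. It equals $f$ on $B(0,1)$, and $\tilde f(x)\ge f(x/\|x\|)$ for $\|x\|\ge1$.
\end{lemma}

For the upper bound we rename $\tilde f$ as $f$ and $r+2$ as $r$. Then $f_*=\min f\ge-1$ is attained in $B(0,1)$, the set $\{f\le1\}$ lies in $B(0,2)$, and $f$ is $12$-Lipschitz on $B(0,2)$.

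\subsection{Algorithm Notation}

The algorithm has two integer parameters, $j\ge1$ and $1\le J\le\kappa$. We set
\[
m=k+j,\qquad \nu=k+2r+2j,\qquad \alpha=5\nu\,160^{\nu/j}\sqrt\kappa,\qquad
N_J=\frac{\alpha^2}{J}+J\cdot\#\{z\in\Z^m:\|z\|^2<J\}.
\]
From now on $\Ot$ hides fixed powers of $\nu$ and $\log(2\kappa/\epsilon)$. We assume $d>m$, since otherwise Fact~\ref{fact:cert} solves the problem.

\section{Properties of Conditioned Functions}\label{sec:structure}

The algorithm uses Definition~\ref{def} only through Lemma~\ref{lem:flat}. We derive that lemma from a statement about the shape of sublevel sets.

\subsection{Can a Sublevel Set Be Both Long and Thin?}

A large disc in $S$ means that $S$ is long in several directions. A large disc in $S^\circ$ means that it is thin in several directions. Beyond the permitted numbers of outliers, these two lengths are tied together just as they are for a quadratic.

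\begin{lemma}[Sublevel Sets Follow the Spectrum]\label{lem:shape}
Let $F$ be an even, $(k,r,\kappa)$-conditioned $C^2$ function on $\R^d$ with $F(0)=0$ and with $S=\{F\le1\}$ bounded. Let $j\ge1$ and $n=k+r+2j\le d$. Suppose that $S$ contains a $(k+j)$-disc of radius $b$ and $S^\circ$ contains an $(r+j)$-disc of radius $b'$, both centered at $0$. Then $bb'\le160^{n/j}\sqrt\kappa$.
\end{lemma}

\subsection{How Much Can the Gradient Vary Where the Function Is Flat?}

\begin{lemma}\label{lem:flat}
Let $e_1,\dots,e_m$ be an orthonormal basis of a subspace $E$. Let $y_{\pm1},\dots,y_{\pm m}$ be points with mean $\bar y$ such that $P_E(y_{\pm i}-\bar y)=\pm\mu e_i$. Suppose that the mean of the $2m$ values $f(y_{\pm i})$ is at most $f(\bar y)+2\gamma$. Then $\partial_{4\gamma}f(\bar y)$ lies within distance $4\alpha m\gamma/\mu$ of a linear subspace of dimension at most $\nu$.
\end{lemma}

\section{The Algorithm}\label{sec:alg}

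The algorithm proceeds in rounds. Its \emph{state} consists of a point $x$, a number $\tau\le1$, and an $(m+1)$-disc with center $c$, direction space $E^+$ and radius $b$, such that
\begin{equation}\label{eq:state}
f(x)\le\min\{0,f_*+\tau\}\qquad\text{and}\qquad f\le f(x)+\tau/10\ \text{ on the disc.}
\end{equation}
Each round either reduces $\tau$ or doubles $b$.

\begin{proc}{Algorithm 1: $\mathtt{Minimize}(\epsilon)$}
\item Start with $x=c=0$, $\tau=1$, $b=\frac1{10}$ and any $E^+$.
\item While $\tau>\epsilon$, update the state by one round (Lemma~\ref{lem:round}).
\item Output the projection of $x$ onto $B(0,1)$.
\end{proc}

Within a round we replace $f$ by $(f-f(x))/\tau$. Thus $f\ge-1$ everywhere, $f(x)=0$, and $f\le0.1$ on the disc. Define
\[
T=\{f\le-\tfrac12\},\qquad K_0=\{f\le1\},\qquad K_i=c+4^i(K_0-c),\qquad \rho=1280(m+1)b.
\]
Then $T\subset K_0\subset K_1\subset K_2$ and $K_0\subset B(0,2)$. In every round we will have $\tau>\epsilon$ and $\epsilon^{O(1)}\le b\le2$. All queries below lie within distance $O(m)$ of the origin, where the rescaled function is $O(m/\epsilon)$-Lipschitz. Throughout, $V$ is a subspace containing $E^+$ with $\dim V\le2m+2$.

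\subsection{Local Search and the Grid of Iterates}

Fix a disc $D=D_V(z_0,\Lambda)$ with $\|z_0\|=O(m)$ and $\Lambda\le7\rho$. Fix also $\lambda\in[0,3]$ and $\Delta\in[\frac12,2]$. An iterate is a pair $(t,y)\in[0,1]\times\R^d$, where $t$ records how far $y$ has moved from $c$ toward $D$. Its score is $\phi(t,y)=f(y)-\lambda t$. Put
\[
\gamma=\frac\Delta J,\qquad \mu=\frac{b}{100\sqrt J},\qquad \Gamma=\frac{4\alpha m\gamma}{\mu},\qquad \sigma=\frac{3\gamma}{\Gamma}.
\]
The following routine searches near a triangle $\mathcal T$ of pairs for a pair of score at most $u$. It is the step that deals with the large outliers.

\begin{proc}{Algorithm 2: $\mathtt{Probe}(\mathcal T,u)$}
\item Set $U=\{0\}$.
\item By Fact~\ref{fact:cert}, minimize $\phi(t,y+h)$ over $(t,y)\in\mathcal T$ and $h\in U$ with $\|h\|\le\sigma$, to accuracy $\gamma/100$. If the pair found has score at most $u$, return it.
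\item Otherwise write the certificate as $\ell(y+h)-\lambda t$, where $\ell$ is the corresponding convex combination of linearizations of $f$. If $\dist(\nabla\ell,U+V)\le2\Gamma$, return $\ell$.
\item Add to $U$ the component of $\nabla\ell$ orthogonal to $U+V$, and go to step 2.
\end{proc}

\begin{lemma}\label{lem:probe}
Suppose that $\mathcal T$ contains a pair $(\bar t,\bar y)$ of score at most $u+2\gamma$, and that $\partial_{4\gamma}f(\bar y)$ lies within distance $\Gamma$ of a subspace of dimension at most $\nu$. Then $\mathtt{Probe}$ makes $\Ot(1)$ queries. If it returns a minorant $\ell$, then $\ell(y)-\lambda t\ge u-\gamma/100$ on $\mathcal T$ and $\|P_{V^\perp}\nabla\ell\|\le3\Gamma$.
\end{lemma}

Choose orthonormal vectors $e_1,\dots,e_m\in E^+$ orthogonal to $z_0-c$. Let $E$ be their span, and identify $\Z^m$ with the lattice they generate. For each stage $s=0,\dots,J$ and each $z\in\Z^m$ with $\|z\|\le\sqrt J+1$, we seek a pair $X_s(z)$ of score at most
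\[
u_s(z)=0.1+\gamma(\|z\|^2-s).
\]
When $\|z\|^2\ge s$ we use $X_s(z)=(0,c+\mu z)$, which costs nothing. The other pairs are computed as follows.

\begin{proc}{Algorithm 3: $\mathtt{Sweep}(D,\lambda,\Delta)$}
\item Set $v=z_0$ and $N_0=\lfloor(60\Lambda\Gamma)^2\rfloor+1$.
\item For $s=1,\dots,J$ and each $z\in\Z^m$ with $\|z\|^2<s$:
\begin{enumerate}
\item Let $\bar X$ be the mean of the $2m$ pairs $X_{s-1}(z\pm e_i)$. If $\phi(\bar X)\le u_s(z)$, set $X_s(z)=\bar X$ and pass to the next $z$.
\item Call $\mathtt{Probe}$ with level $u_s(z)$ on the triangle with vertices $\bar X$, $(0,c+\mu z)$ and $(1,v+\mu z)$. If it returns a pair, let $X_s(z)$ be that pair and pass to the next $z$.
\item Otherwise record the minorant $\ell$. If $N_0$ minorants have now been recorded in total, return their average. If not, replace $v$ by the projection of $v-\frac{\Lambda}{3\Gamma\sqrt{N_0}}P_{V^\perp}\nabla\ell$ onto $D$, and go to (b).
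\end{enumerate}
\item Return $X_J(0)$.
\end{proc}

\begin{lemma}\label{lem:sweep}
$\mathtt{Sweep}$ makes $\Ot(N_J)$ queries. It returns either a minorant that exceeds $\lambda-\Delta$ on $D$, or a pair $(t,y)$ with
\[
f(y)-\lambda t\le0.1-\Delta,\qquad y=c+t(v'-c)+h,\qquad v'\in D,\quad h\perp V,\quad\|h\|\le b/100.
\]
\end{lemma}

Two choices of $(\lambda,\Delta)$ give the tests that we need.

\begin{lemma}[Local Tests]\label{lem:tests}
Each of the following can be done with $\Ot(N_J)$ queries.
\begin{enumerate}
\item[(a)] Separate $D$ from $T$, or find a point where $f\le-0.4$.
\item[(b)] Given $i\in\{0,1\}$, separate $D$ from $K_i$, or find a point of $K_{i+1}\cap D_V(z_0,\Lambda+b)$.
\end{enumerate}
\end{lemma}

\subsection{Searching Along the Bad Directions}

A \emph{long chord} is a segment in $K_2$ that is orthogonal to $V$ and has length at least $\rho/2$. Unless we find a long chord, we can complete any vector orthogonal to $V$ to an inequality valid on $K_1$.

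\begin{lemma}\label{lem:cancel}
Given $z\in K_1$ and $h\perp V$, with $\Ot(1)$ local tests we can find either a long chord or a vector $a$ such that $P_{V^\perp}a=h$ and $\ip a{y-z}\le3\rho\|h\|$ for all $y\in K_1$.
\end{lemma}

This gives a separation oracle for the projection of $T$ onto $V$.

\begin{lemma}\label{lem:cut}
Given $v\in V$ with $\|v\|\le4$, with $\Ot(1)$ local tests we can find a long chord, or a point where $f\le-0.4$, or an affine function with gradient in $V$ that separates $c+v$ from $T$.
\end{lemma}

\subsection{Putting It All Together}

\begin{lemma}[One Round]\label{lem:round}
Given a state with parameters $(\tau,b)$, with $\Ot(N_J)$ queries we can compute a state with parameters $(0.6\tau,b/20)$ or $(\tau,2b)$.
\end{lemma}

Theorem~\ref{thm:upper} follows by counting the rounds and choosing $j$ and $J$; see Appendix~\ref{app:together}.

\section{The Lower Bound}\label{sec:lower}

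\subsection{Where Can the Next Cone Go?}

The number $k+1$ enters through the following property of the standard Gaussian measure on $\R^d$, where $d>k$.

\begin{lemma}\label{lem:gauss}
A closed convex set of Gaussian measure $\pi>0$ contains a $(d-k)$-disc of radius $\pi^{1/(k+1)}/5$ whose center has norm at most $\sqrt{2\ln(1/\pi)}$.
\end{lemma}

\begin{lemma}[Placing Cones Online]\label{lem:online}
Let $N\ge8$, $\beta=N^{-1/(k+3)}/5$ and $P=\sqrt{2\ln(68N^2)}$. Points $x_1,\dots,x_N\in B(0,2)$ are presented one at a time. On seeing $x_t$ one can choose a number $z_t\in[-1,4P]$, a vector $p_t$ with $\|p_t\|\le P$, and an affine subspace $F_t\ni x_t$ of dimension at most $k$, such that
\begin{equation}\label{eq:online}
z_t+\ip{p_t}{x_s-x_t}+\beta\dist(x_s,F_t)\le z_s+\|x_s-x_t\|^2\qquad\text{for all }s<t.
\end{equation}
\end{lemma}

\subsection{How Are the Cones Glued Together?}

\begin{lemma}\label{lem:glue}
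Let $N\ge8$, $0<\beta\le\frac15$ and $G\ge1$. For $t\in[N]$, let $\ell_t$ be affine with $\|\nabla\ell_t\|\le G$, and let $F_t$ be an affine subspace of dimension at most $k$ that meets $B(0,2)$. There are convex $C^2$ functions $f_1,\dots,f_N$, where $f_s$ depends only on the pairs $(\ell_t,F_t)$ with $t\le s$, such that the following hold on $B(0,2)$.
\begin{enumerate}
\item[(i)] $\max_t\ell_t\le f_N\le\max_t\ell_t+1$, and $f_N$ is $2G$-Lipschitz.
\item[(ii)] $f_N$ is $\big(k,0,O((k+1)G^2\beta^{-2}\log^2N)\big)$-conditioned.
\item[(iii)] If $\ell_t(x)+\beta\dist(x,F_t)+\frac1N\le\ell_s(x)$ for all $t>s$, then $f_N$ and $f_s$ have the same value and gradient at $x$.
\end{enumerate}
\end{lemma}

These two lemmas define a resisting oracle, which proves Theorem~\ref{thm:lower}; see Appendix~\ref{app:lower}.

\appendix

\section{Properties of Conditioned Functions (Proofs)}\label{app:structure}

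\subsection{Basic Facts}\label{app:basic}

Say that a positive semidefinite matrix has \emph{type} $(k,r,\kappa)$ if it satisfies the condition of Definition~\ref{def} for some $w$. The Courant--Fischer theorem gives three rules.
\begin{itemize}
\item The type is preserved by restricting the quadratic form to a subspace, by nonnegative scaling, and by adding a nonnegative multiple of $I$.
\item Adding a positive semidefinite matrix of rank $p$ gives type $(k,r+p,\kappa)$.
\item A sum of two matrices of type $(k,r,\kappa)$ has type $(k,2r,2\kappa)$. Here we take the larger of the two values of $w$.
\end{itemize}
None of these operations increases $k$.

\begin{proof}[Proof of Lemma~\ref{lem:extend}]
On $B(0,2)$ we have $\tilde f=\Phi(f,\|x\|^2)$, where $\Phi$ is a maximum of three nondecreasing affine functions. Since $|f(x)|\le\|x\|$, the first is maximal on $B(0,1)$, and the third is strictly maximal near $\|x\|=2$. Replace $f$ by a $C^2$ approximant and $\Phi$ by its convolution with a narrow even mollifier. The composition still equals $3\|x\|^2-6$ near $\|x\|=2$, so it extends to a $C^2$ function on $\R^d$. In the ball its Hessian is $\partial_1\Phi\,\nabla^2f+2\partial_2\Phi\,I$ plus a positive semidefinite matrix of rank at most two. This has type $(k,r+2,\kappa)$, and the extensions converge uniformly to $\tilde f$. For $1\le\|x\|\le2$, the last claim holds because $\|x\|^2-1\ge\|x\|-1$. For $\|x\|>2$ it holds because $\tilde f(x)>6$.
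\end{proof}

\subsection{Can a Sublevel Set Be Both Long and Thin?}

\begin{proof}[Proof of Lemma~\ref{lem:shape}]
Let $E$ and $E'$ be the spans of the two discs. Restrict $F$ to an $n$-dimensional subspace containing both. This replaces $S$ by a section and $S^\circ$ by a projection, so the hypotheses persist and we may assume $d=n$. Write $m=k+j$, $A=bb'$ and $t=b'/b$. Then $t/A=b^{-2}$ and $tA=b'^2$. We may assume $A\ge1$. For $s>0$ define
\[
\varphi_s(x)=s^{-m}\det\big(sI+\nabla^2F(x)\big),\qquad L_s=sS+S^\circ,\qquad v(s)=s^{-m}|L_s|.
\]

\emph{Step 1: integrals of $\varphi_s$ are volumes.} Let $\theta(x)=\ip{\nabla F(x)}x$, so that $\theta\ge F\ge0$, and let $\Omega=\{\theta\le1\}$. By convexity, $x\in\max\{1,\theta(x)\}S$. Also $\ip{\nabla F(x)}y\le F(y)-F(x)+\theta(x)$ for all $y$, so $\nabla F(x)\in(1+\theta(x))S^\circ$. The map $\Psi_s(x)=sx+\nabla F(x)$ is a $C^1$ diffeomorphism of $\R^n$, and these inclusions give $\Psi_s(\Omega)\subset2L_s$.

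Conversely, suppose $\Psi_s(x)=(sy+p)/5$ with $y\in S$ and $p\in S^\circ$. Then
\[
\ip{x-y/5}{\nabla F(x)-p/5}=-s\|x-y/5\|^2\le0.
\]
Expanding gives $\theta(x)\le\frac25(1+\theta(x))+\frac1{25}$, so $x\in\Omega$. Thus $\frac15L_s\subset\Psi_s(\Omega)$, and a change of variables gives
\begin{equation}\label{eq:vol}
5^{-n}v(s)\le\int_\Omega\varphi_s\le2^nv(s).
\end{equation}

\emph{Step 2: the volumes at $t/A$ and $tA$ are small.} For an origin-symmetric convex body $K$ and a subspace $W$,
\[
|K|\le|P_WK|\cdot|K\cap W^\perp|\le2^n|K|.
\]
The first inequality holds because the central section is the largest. The second holds because for $y\in K$ the fiber above $\frac12P_Wy$ contains $\frac12(y+K\cap W^\perp)$.

The disc in $S$ shows that $P_ES^\circ$ has radius at most $1/b$, so $P_ES^\circ\subset b^{-2}P_ES$. Hence $P_EL_{t/A}\subset(2/A)P_EL_t$. Also $L_{t/A}\subset L_t$. Taking $W=E$ gives $|L_{t/A}|\le(2/A)^m2^n|L_t|$.

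In the same way $P_{E'}S\subset b'^{-2}P_{E'}S^\circ$, so $P_{E'}L_{tA}\subset2P_{E'}L_t$. Also $L_{tA}\subset AL_t$, and $\dim E'^\perp=m$. Taking $W=E'$ gives $|L_{tA}|\le2^{n-m}A^m2^n|L_t|$. Therefore
\begin{equation}\label{eq:small}
v(t/A)\le4^nv(t),\qquad v(tA)\le4^nv(t).
\end{equation}

\emph{Step 3: at every point one of the two integrands is large.} Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $\nabla^2F(x)/t$. By hypothesis $\lambda_{r+1}\le\kappa\lambda_{n-k}$. For $\lambda\ge0$,
\[
\frac{A+\lambda}{1+\lambda}\ge\max\Big\{1,\frac A2\min\{1,\lambda^{-1}\}\Big\},\qquad
\frac{1+A\lambda}{1+\lambda}\ge\max\Big\{1,\frac A2\min\{1,\lambda\}\Big\}.
\]
Since $n-r=m+j$ and $m-k=j$, it follows that
\begin{align*}
\frac{\varphi_{tA}}{\varphi_t}&=A^{-m}\prod_i\frac{A+\lambda_i}{1+\lambda_i}\ge2^{-n}A^j\prod_{i>r}\min\{1,\lambda_i^{-1}\},\\
\frac{\varphi_{t/A}}{\varphi_t}&=A^{m-n}\prod_i\frac{1+A\lambda_i}{1+\lambda_i}\ge2^{-n}A^j\prod_{i\le n-k}\min\{1,\lambda_i\}.
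\end{align*}
We claim that one of the two products on the right is at least $\kappa^{-j/2}$. If $\lambda_{r+1}\le1$ or $\lambda_{n-k}\ge1$, one of them equals $1$. Otherwise write $\lambda_{r+1}=e^{u}$ and $\lambda_{n-k}=e^{-u'}$, where $u,u'>0$ and $u+u'\le\ln\kappa$. Suppose that $p$ of the $2j$ numbers $\lambda_{r+1},\dots,\lambda_{n-k}$ exceed $1$. The products are then at least $e^{-pu}$ and $e^{-(2j-p)u'}$, and
\[
\min\{pu,(2j-p)u'\}\le\sqrt{p(2j-p)}\,\sqrt{uu'}\le\tfrac j2\ln\kappa.
\]
This proves the claim. Hence $\varphi_{tA}+\varphi_{t/A}\ge2^{-n}(A/\sqrt\kappa)^j\varphi_t$ everywhere. Integrating over $\Omega$ and using \eqref{eq:vol} and \eqref{eq:small} gives $(A/\sqrt\kappa)^j\le2\cdot80^n\le160^n$.
\end{proof}

\subsection{How Much Can the Gradient Vary Where the Function Is Flat?}

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
We may assume $d\ge\nu$. Let
\[
F(h)=\frac{f(\bar y+h)+f(\bar y-h)-2f(\bar y)}{4\gamma},\qquad S=\{F\le1\}.
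\]
The set $S$ is bounded because $f$ grows quadratically. By Appendix~\ref{app:basic}, $F$ is a uniform limit of even $(k,2r,2\kappa)$-conditioned $C^2$ functions that vanish at $0$. By convexity their unit sublevel sets lie between $(1-o(1))S$ and $(1+o(1))S$. So the conclusion of Lemma~\ref{lem:shape}, with parameters $(k,2r,2\kappa)$ and $n=\nu$, holds for $S$.

For $s\in[-1,1]^m$ let $h(s)=\frac1{2m}\sum_is_i(y_{+i}-y_{-i})$. The point $\bar y+h(s)$ is the convex combination that gives $y_{\pm i}$ the weight $(1\pm s_i)/2m$. Adding Jensen's inequalities for $s$ and $-s$ gives $F(h(s))\le1$. Since $\|h(s)\|\ge\|P_Eh(s)\|=\mu\|s\|/m$, the set $S$ contains an $m$-disc of radius $\mu/m$ centered at $0$.

Let $p=2r+j$, and choose $a_1,\dots,a_p\in S^\circ$ spanning a parallelotope of maximal volume. Let $\omega$ be the smallest distance from one $a_i$ to the span of the others, and let $W$ be that span. By maximality, all of $S^\circ$ lies within distance $\omega$ of $W$. The basis dual to $(a_i)$ has norms at most $1/\omega$. Therefore $\mathrm{conv}\{\pm a_i\}\subset S^\circ$ contains a centered $p$-disc of radius $\omega/p$. Lemma~\ref{lem:shape} now gives
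\[
\omega\le p\,160^{\nu/j}\sqrt{2\kappa}\,\frac m\mu\le\frac{\alpha m}{3\mu}.
\]
For $g,g'\in\partial_{4\gamma}f(\bar y)$ and $h\in S$ we have $\ip{g-g'}h\le4\gamma F(h)+8\gamma\le12\gamma$. So $g-g'\in12\gamma S^\circ$. Fixing $g'$, every such $g$ is within distance $12\gamma\omega\le4\alpha m\gamma/\mu$ of $W+\R g'$.
\end{proof}

\section{The Algorithm (Proofs)}\label{app:alg}

\subsection{Local Search and the Grid of Iterates}

\begin{proof}[Proof of Lemma~\ref{lem:probe}]
We apply Fact~\ref{fact:cert} after parametrizing $\mathcal T$ by the standard simplex and the ball by the unit ball of $U$. Whenever step 3 is reached, $\ell(y+h)-\lambda t\ge u-\gamma/100$ on the search region. At $(\bar t,\bar y)$ this gives
\[
\ell(\bar y)-\sigma\|P_U\nabla\ell\|\ge f(\bar y)-3\gamma.
\]
Hence $\nabla\ell\in\partial_{4\gamma}f(\bar y)$ and $\|P_U\nabla\ell\|\le3\gamma/\sigma=\Gamma$. Since $U\perp V$, a returned minorant has $\|P_{V^\perp}\nabla\ell\|\le3\Gamma$.

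Suppose that step 4 is executed $p\ge1$ times, with gradients $g_1,\dots,g_p$. Each has norm at most $L=O(m/\epsilon)$ and lies within $\Gamma$ of a subspace $W$ with $\dim W\le\nu$. Each is at distance more than $2\Gamma$ from the span of its predecessors, since those lie in $U+V$. So $L>2\Gamma$, and the $g_i$ span a volume of at least $(2\Gamma)^p$. Apply the linear map that multiplies $W$ by $\Gamma/L$ and fixes $W^\perp$. It multiplies this volume by at least $(\Gamma/L)^\nu$, and the images of the $g_i$ have norms at most $\sqrt2\,\Gamma$. Therefore $p\le2\nu\log_2(L/\Gamma)$. Finally $\Gamma=400\alpha m\Delta/(b\sqrt J)\ge1$, so $p=\Ot(1)$. Each use of Fact~\ref{fact:cert} is in dimension at most $p+2$ and costs $\Ot(1)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sweep}]
We show by induction that $\phi(X_s(z))\le u_s(z)$ and that
\begin{equation}\label{eq:track}
X_s(z)=\big(t,\ c+t(v'-c)+\mu z+h\big)\quad\text{for some }t\in[0,1],\ v'\in D,\ h\perp V,\ \|h\|\le s\sigma.
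\end{equation}
Both statements hold when $\|z\|^2\ge s$, because $\mu(\sqrt J+1)\le b$ and $f\le0.1$ on the disc of the state.

Let $\|z\|^2<s$. Condition \eqref{eq:track} is convex jointly in the pair and in $z$. So $\bar X=(\bar t,\bar y)$ satisfies it with $\|h\|\le(s-1)\sigma$, and so does the whole triangle of step (b). A pair returned by $\mathtt{Probe}$ adds a vector orthogonal to $V$ of norm at most $\sigma$. The score bound holds by construction. This completes the induction.

Next we check the hypotheses of Lemma~\ref{lem:probe}. The mean of $\|z\pm e_i\|^2$ is $\|z\|^2+1$. Hence the mean score of the $2m$ neighbors, and so also $\phi(\bar X)$, is at most $u_s(z)+2\gamma$. If step (b) is reached then $\phi(\bar X)>u_s(z)$. The term $\lambda t$ is linear, so the mean of $f$ over the neighbors is at most $f(\bar y)+2\gamma$. Since $E\subset V$ and $E\perp z_0-c$, a pair $(t,y)$ as in \eqref{eq:track} has $P_E(y-c)=\mu z$. Thus Lemma~\ref{lem:flat} applies to the neighbors and gives the required property of $\partial_{4\gamma}f(\bar y)$.

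Now let $\ell$ be a recorded minorant and let $\xi=\mu z$, so that $\|\xi\|\le b/100$. We have $u_s(z)-\gamma/100\ge0.08-\Delta$. Lemma~\ref{lem:probe}, applied at two vertices of the triangle, gives
\[
\ell(c+\xi)\ge0.08-\Delta,\qquad \ell(v+\xi)\ge\lambda+0.08-\Delta.
\]
On the disc of the state, $\ell\le f\le0.1$. So the first inequality gives $0.99\,b\,\|P_E\nabla\ell\|\le2.02$, and hence $|\ip{\nabla\ell}\xi|\le0.03$. The second then gives $\ell(v)\ge\lambda-\Delta+0.05$.

Suppose that $N_0$ minorants $\ell_i$ are recorded, at points $v_i$. Let $\eta$ be the step size in (c). For $v'\in D$,
\[
\|v_{i+1}-v'\|^2\le\|v_i-v'\|^2-2\eta\big(\ell_i(v_i)-\ell_i(v')\big)+9\eta^2\Gamma^2.
\]
Summing shows that the mean of $\ell_i(v_i)-\ell_i(v')$ is at most $3\Lambda\Gamma/\sqrt{N_0}<0.05$. So the average minorant exceeds $\lambda-\Delta$ on $D$.

Otherwise the algorithm returns $X_J(0)$, whose score is at most $0.1-\Delta$. Its vector $h$ has norm at most $J\sigma\le J\mu/\alpha\le b/100$, because $J\le\kappa\le\alpha^2$.

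Every call to $\mathtt{Probe}$ either records a minorant or finishes one pair $(s,z)$. Since $\Lambda\Gamma=O(m^2\alpha/\sqrt J)$, there are $\Ot(N_J)$ calls.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tests}]
For (a), run $\mathtt{Sweep}(D,0,\frac12)$. If it returns a minorant $\ell$, then $\ell+\frac12$ separates $D$ from $T$. If it returns a pair, then $f(y)\le-0.4$.

For (b) with $i=0$, run $\mathtt{Sweep}(D,3,2)$. If it returns $\ell$, then $\ell-1$ separates $D$ from $K_0$. Otherwise $f(y)-3t\le-1.9$. Since $f\ge-1$ and $t\le1$, we get $t\ge0.3$ and $f(y)\le1.1$. The point $y'=c+(y-c)/t=v'+h/t$ lies in $D_V(z_0,\Lambda+b/30)$. By convexity $c+0.9(y-c)=c+0.9t(y'-c)$ lies in $K_0$. As $0.9t\ge\frac14$ and $c\in K_0$, we get $y'\in K_1$.

For $i=1$, apply the case $i=0$ to the disc $c+\frac14(D-c)$, and dilate the answer by the factor $4$ about $c$.
\end{proof}

\subsection{Searching Along the Bad Directions}

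We write $g_\perp=P_{V^\perp}g$.

\begin{proof}[Proof of Lemma~\ref{lem:cancel}]
Let $e\perp V$ be a unit vector. Apply test (b) with $i=1$ to $D_V(z+8\rho e,7\rho)$. A returned point lies in $K_2\cap(z+V^\perp)$ at distance at least $\rho-b\ge\rho/2$ from $z$, so it gives a long chord. Otherwise we get an affine function $\ell$ with gradient $g$ such that $\ell\le0$ on $K_1$ and
\[
\ell(z)+8\rho\ip{g_\perp}e-7\rho\|g_\perp\|>0.
\]
Since $\ell(z)\le0$, we have $g_\perp\ne0$, and we scale so that $\|g_\perp\|=1$. Then $\ip{g_\perp}e>\frac78$ and $-\ell(z)<\rho$. Hence
\[
\|e-g_\perp\|\le\tfrac12,\qquad \ip g{y-z}=\ell(y)-\ell(z)\le\rho\quad\text{for }y\in K_1.
\]
Start with $h_0=h$. While $h_i\ne0$, obtain $g_i$ in this way from $e=h_i/\|h_i\|$, and set $h_{i+1}=h_i-\|h_i\|(g_i)_\perp$. The norms at least halve at each step. Stop at the first $I$ with $16\|h_I\|\le\rho\|h\|$, so that $I=\Ot(1)$. Put $a=h_I+\sum_{i<I}\|h_i\|g_i$. Then $a_\perp=h$. Since $K_1$ has diameter at most $16$, for $y\in K_1$ we have $\ip a{y-z}\le16\|h_I\|+2\rho\|h\|\le3\rho\|h\|$.
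\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cut}]
We first try to lift $v$ to a point of $K_1$ by repeated doubling. Since $f(c)\le0.1$, the point $z=c+2^{-I}v$ lies in $K_0$ for some $I=\Ot(1)$.

Suppose that $z\in K_1$ and $P_V(z-c)=2^{-i}v$. If $i\ge1$, let $z'=2z-c$ and use test (b) for $K_0$ on $D_V(z',6\rho)$. If it returns a point, that point is our new $z$, and $i$ decreases by one. If $i=0$, let $z'=z$ and use test (a) on $D_V(z',6\rho)$. If that returns a point, we are done.

It remains to handle a separating function $\ell$, with gradient $g$. It is nonpositive on $K$, where $K=K_0$ if $i\ge1$ and $K=T$ if $i=0$. It satisfies $\ell(z')>6\rho\|g_\perp\|$. Apply Lemma~\ref{lem:cancel} to $z$ and $h=-g_\perp$. Unless we find a long chord, we obtain a vector $a$, and we define
\[
\ell'(y)=\ell(y)+\ip a{y-z}-3\rho\|g_\perp\|.
\]
The gradient of $\ell'$ lies in $V$, and $\ell'\le0$ on $K$ because $K\subset K_1$. In particular $\ell'\le0$ on $T$.

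If $i=0$, then $\ell'(c+v)=\ell'(z)>0$. If $i\ge1$, then $\ip a{z'-z}=-\ip a{c-z}\ge-3\rho\|g_\perp\|$, because $c\in K_1$. So $\ell'(c+2^{1-i}v)=\ell'(z')>0$. Since $\ell'(c)\le0$ and $2^{1-i}\le1$, it follows that $\ell'(c+v)>0$.
\end{proof}

\subsection{Putting It All Together}\label{app:together}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Start with $V=E^+$. The set $P_V(T-c)$ lies in the ball of radius $4$ in $V$. Run the ellipsoid method from this ball. Cut off a center outside the ball using the ball itself, and any other center using Lemma~\ref{lem:cut}. A cut with zero gradient shows that $T$ is empty. Whenever a long chord appears, add its direction to $V$ and restart. After $\Ot(1)$ uses of Lemma~\ref{lem:cut}, one of three things happens.

\emph{We find $x'$ with $f(x')\le-0.4$.} Then $f(x')-f_*\le0.6$.

\emph{We learn that $P_V(T-c)$ contains no ball of radius $\tau/200$.} The rescaled function is $(12/\tau)$-Lipschitz on $B(0,2)$. If $f_*\le-0.6$, then $T$ would contain a ball of that radius about a minimizer. So $x'=x$ satisfies $f(x')-f_*\le0.6$.

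In these two cases $f\le f(x')+1.1$ on the disc of the state. Shrink the disc toward $x'$ by the factor $20$. On the new disc $f\le f(x')+0.055$, so \eqref{eq:state} holds for $x'$ with parameters $(0.6\tau,b/20)$.

\emph{We find $m+1$ long chords.} They are mutually orthogonal. Shrinking them toward $c$ by the factor $16$ gives segments in $K_0$ of length at least $\rho/32$. The Minkowski average of these segments is a box in $K_0$. It contains an $(m+1)$-disc of radius $\rho/(64(m+1))=20b$. Shrinking this disc toward $x$ by the factor $10$ gives a disc of radius $2b$ on which $f\le0.1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The initial state satisfies \eqref{eq:state}, because $f$ is $1$-Lipschitz on $B(0,1)$. At most $O(\log\frac1\epsilon)$ rounds reduce $\tau$, so $b\ge\epsilon^{O(1)}$ throughout. The disc of every state lies in $B(0,2)$, so $b\le2$. Hence only $O(\log\frac1\epsilon)$ rounds double $b$. The total number of queries is $\Ot(N_J)$, and the output is an $\epsilon$-minimizer by Lemma~\ref{lem:extend}. Every subspace that we store has dimension $\Ot(1)$, so the arithmetic cost is $\Ot(dN_J)$.

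For the first bound take $j=1$, so that $m=k+1$, and take $J=\lfloor\kappa^{2/(m+4)}\rfloor$. Then $\alpha=2^{O(\nu)}\sqrt\kappa$ and
\[
N_J\le\frac{\alpha^2}J+J(3\sqrt J)^m=2^{O(\nu)}\kappa^{\frac{m+2}{m+4}}=2^{O(\nu)}\kappa^{\frac{k+3}{k+5}}.
\]
For the second take $j=k+2r$ and $J=1$. Then $\nu=3j$, so $\alpha=O(\nu\sqrt\kappa)$ and $N_J=\alpha^2+1$.
\end{proof}

\section{The Lower Bound (Proofs)}\label{app:lower}

Let $Z$ be a standard Gaussian vector in $\R^d$.

\subsection{Where Can the Next Cone Go?}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
Condition $Z$ on the set. The resulting law is logconcave. Let $p$ be its mean and $\Sigma$ its covariance. Its relative entropy with respect to the law of $Z$ is $\ln(1/\pi)$. Gaussians maximize entropy for a given covariance, so
\[
2\ln(1/\pi)\ge\|p\|^2+\sum_i\big(\lambda_i(\Sigma)-1-\ln\lambda_i(\Sigma)\big).
\]
Every term is nonnegative, which bounds $\|p\|$. Let $\lambda=\lambda_{d-k}(\Sigma)$. Each of the last $k+1$ terms is at least $-1-\ln\lambda$, so $\lambda\ge\pi^{2/(k+1)}/e$.

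A logconcave real random variable with mean $0$ and variance $1$ is nonnegative with probability at least $1/e$, and its density is at most $1$ \cite[Lemmas 5.4 and 5.5]{LV07}. Its support therefore reaches $1/e$. Applying this to all one-dimensional marginals shows that the set contains $p+e^{-1}\Sigma^{1/2}B(0,1)$. This ellipsoid contains a $(d-k)$-disc about $p$ of radius $\sqrt\lambda/e\ge\pi^{1/(k+1)}/5$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:online}]
Take $z_1=0$, $p_1=0$ and $F_1=\{x_1\}$. Define
\[
u_t(p)=\max_{s\le t}\big(\ip p{x_s}-z_s\big),\qquad
h_t(p)=\ip p{x_t}-u_{t-1}(p)=\min_{s<t}\big(z_s-\ip p{x_s-x_t}\big).
\]
For $t\ge2$ choose $z_t$, by continuity, so that $\E(h_t(Z)-z_t)_+=1/N$. We have $u_t=u_{t-1}+(h_t-z_t)_+$ and $\E u_1(Z)=0$. Therefore
\[
-z_t=\E\big(\ip Z{x_t}-z_t\big)\le\E u_t(Z)\le1.
\]
The sets $C_0=\{h_t\ge z_t\}$ and $C_1=\{h_t\ge z_t+\beta^2\}$ are closed and convex. Let $\pi_0$ and $\pi_1$ be their Gaussian measures. We have $h_t(Z)-z_t\le\ip Z{x_t-x_1}+1$, and the right side has second moment at most $17$. By the Cauchy--Schwarz inequality,
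\[
\frac1N\le\beta^2\pi_0+\sqrt{17\pi_1}.
\]

Suppose first that $\pi_1\ge1/(68N^2)$. By Lemma~\ref{lem:gauss} there is $p_t\in C_1$ with $\|p_t\|\le P$. For $s<t$ we get
\[
z_t+\ip{p_t}{x_s-x_t}+\beta^2\le z_s.
\]
Take $F_t=\{x_t\}$. Then \eqref{eq:online} follows from $\beta\|x_s-x_t\|\le\beta^2+\|x_s-x_t\|^2$.

Otherwise $\pi_0\ge1/(2N\beta^2)\ge(5\beta)^{k+1}\ge1/N$. By Lemma~\ref{lem:gauss}, $C_0$ contains a disc $D_W(p_t,\beta)$ with $\dim W=k$ and $\|p_t\|\le P$. Take $F_t=x_t+W$. Maximizing $\ip p{x_s-x_t}$ over the disc gives
\[
z_t+\ip{p_t}{x_s-x_t}+\beta\dist(x_s,F_t)\le z_s,
\]
which implies \eqref{eq:online}. In both cases the displayed inequality with $s=1$ gives $z_t\le4P$.
\end{proof}

\subsection{How Are the Cones Glued Together?}

\begin{proof}[Proof of Lemma~\ref{lem:glue}]
Let $p=\ln N>2$, and put
\[
d_t(x)=\sqrt{\dist(x,F_t)^2+N^{-2}},\qquad \omega_t=\frac\beta6\,d_t^{1+1/p},\qquad \eta(\theta)=2\theta-\frac p{p+1}\theta^{1+1/p}.
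\]
On $[0,1]$ the function $\eta$ is strictly concave and $\theta\le\eta(\theta)\le2\theta$. Define
\[
f_s(x)=\max\Big\{\sum_{t\le s}\big(\theta_t\ell_t(x)+\eta(\theta_t)\omega_t(x)\big):\ \theta_t\ge0,\ \sum_{t\le s}\theta_t=1\Big\}.
\]
This is a maximum of convex functions, so it is convex. The unique maximizer is
\begin{equation}\label{eq:kkt}
\theta_t=\Big(\frac{\ell_t+2\omega_t-y}{\omega_t}\Big)_+^{p},
\end{equation}
where the multiplier $y=y(x)$ is determined by $\sum_t\theta_t=1$. By the implicit function theorem, $y$ and $\theta$ are $C^1$ in $x$. By the envelope theorem,
\begin{equation}\label{eq:grad}
\nabla f_s=\sum_t\big(\theta_t\nabla\ell_t+\eta(\theta_t)\nabla\omega_t\big).
\end{equation}
So $f_s$ is $C^2$.

On $B(0,2)$ we have $1/N\le d_t\le5$, and hence $e^{-1}\le d_t^{1/p}\le e$. It follows that $2\omega_t\le\beta d_t\le1$ and $\|\nabla\omega_t\|\le\beta$. This proves (i).

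For (iii), let $y$ be the multiplier of $f_s$ at $x$. Since $\theta_s\le1$, \eqref{eq:kkt} gives $y\ge\ell_s(x)$. The hypothesis gives $\ell_s(x)\ge\ell_t(x)+2\omega_t(x)$ for $t>s$. So the same $y$ is the multiplier of $f_N$, with $\theta_t=0$ for $t>s$. The values therefore agree, and by \eqref{eq:grad} so do the gradients.

For (ii), put $b_t=\nabla\ell_t+\eta'(\theta_t)\nabla\omega_t$ and $c_t=p\,\theta_t^{1-1/p}/\omega_t$. Then $\|b_t\|\le2G$. Differentiating \eqref{eq:kkt} gives $\nabla\theta_t=c_t(b_t-\nabla y)$. These vectors sum to zero, so $\nabla y=\sum_tc_tb_t/\sum_tc_t$. Differentiating \eqref{eq:grad} now gives
\[
\nabla^2f_N=\sum_t\eta(\theta_t)\nabla^2\omega_t+M,\qquad
0\preceq M=\sum_tc_t(b_t-\nabla y)(b_t-\nabla y)^\top\preceq\sum_tc_tb_tb_t^\top.
\]
Let $w=\sum_t\theta_t/d_t$, so that $w\ge\frac15$. Considering $\theta\ge N^{-2}$ and $\theta<N^{-2}$ separately shows that $\theta^{1-1/p}\le e^2(\theta+N^{-2})$. Also $\sum_tN^{-2}/d_t\le1\le5w$. Hence $\sum_tc_t=O(pw/\beta)$.

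Let $Q_t$ be the projection onto the orthogonal complement of the direction space of $F_t$. The vector $\nabla d_t$ lies in the range of $Q_t$ and has norm at most $1$. We compute
\[
\nabla^2\omega_t=\frac\beta6\Big(1+\frac1p\Big)d_t^{1/p-1}\Big(Q_t-\Big(1-\frac1p\Big)\nabla d_t\nabla d_t^\top\Big),
\qquad\text{so}\qquad
\frac{\beta}{17p\,d_t}Q_t\preceq\nabla^2\omega_t\preceq\frac\beta{d_t}I.
\]
Therefore $\lambda_1(\nabla^2f_N)=O(pG^2w/\beta)$.

For the other end of the spectrum, write $\sum_t(\theta_t/d_t)Q_t=wI-A$. Then $A\succeq0$ and $\operatorname{tr}A\le kw$, so $\lambda_{k+1}(A)\le kw/(k+1)$. It follows that
\[
\lambda_{d-k}(\nabla^2f_N)\ge\frac{\beta w}{17p(k+1)}.
\]
The ratio of the two bounds is $O((k+1)p^2G^2/\beta^2)$.
\end{proof}

\subsection{Putting It All Together}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $N\ge8$ with $2N\le d$, and take $\beta$ and $P$ from Lemma~\ref{lem:online}. Put $H=(7P+20)\sqrt N$ and $G=2H$. Consider a deterministic algorithm that makes $N-1$ queries $x_1,\dots,x_{N-1}$. We treat its output as a last query $x_N$.

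On receiving $x_t$, choose $z_t,p_t,F_t$ by Lemma~\ref{lem:online}. Choose a unit vector $e_t$ orthogonal to $x_1,\dots,x_t$ and to $e_1,\dots,e_{t-1}$. Set
\[
\ell_t(x)=z_t-\frac tN+\ip{p_t}{x-x_t}+\big(\|x\|^2-\|x-x_t\|^2\big)+H\ip{e_t}x.
\]
This function is affine, and its gradient has norm at most $P+4+H\le G$. Answer with the value and gradient at $x_t$ of the function $f_t/(2G)$ from Lemma~\ref{lem:glue}.

For $s<t$, inequality \eqref{eq:online} and the relations $e_s,e_t\perp x_s$ give
\[
\ell_t(x_s)+\beta\dist(x_s,F_t)+\frac1N\le z_s-\frac sN+\|x_s\|^2=\ell_s(x_s).
\]
By Lemma~\ref{lem:glue}(iii), all the answers are those of the single $1$-Lipschitz function $f=f_N/(2G)$.

The output satisfies $f_N(x_N)\ge\ell_N(x_N)\ge-2$. At the unit vector $x^\sharp=-N^{-1/2}\sum_te_t$ we have, for every $t$,
\[
\ell_t(x^\sharp)\le4P+3P+1-(7P+20)=-19.
\]
So $f_N(x^\sharp)\le-18$, and the output has error at least $8/G$ for $f$.

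Since $G^2=O(N\log N)$, Lemma~\ref{lem:glue}(ii) shows that $f$ is $(k,0,\kappa)$-conditioned whenever
\[
\kappa\ge C(k+1)N^{\frac{k+5}{k+3}}\log^3N,
\]
where $C$ is an absolute constant. In that case $N\le\kappa$ and $G=O(\sqrt\kappa)$, so the error exceeds $c/\sqrt\kappa$ for small $c$. If the bound in the theorem is zero there is nothing to prove. Otherwise let $N$ be eight times that bound. For small enough $c$ this $N$ satisfies the last display and $2N\le d$.
\end{proof}

\section{Location Problems}\label{app:location}

We illustrate Theorem~\ref{thm:upper} on a common generalization of the geometric median, power means, medians of segments or affine subspaces, and their versions with several groups of clients.

\begin{corollary}
Let $C_1,\dots,C_n\subset\R^d$ be nonempty closed convex sets of dimension at most $k$. Let $q\ge1$ and $w_{il}\ge0$. On any ball, the function
\[
f(x)=\max_{l\in[p]}\sum_{i\in[n]}w_{il}\dist(x,C_i)^q
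\]
is $(k+1,\ p-1,\ q(k+2))$-conditioned. Suppose that $k,p,q$ are fixed, that projection onto each $C_i$ takes $O(d)$ time, and that $f$ is $L$-Lipschitz on $B(x_0,2R)$. Then $f$ can be minimized over $B(x_0,R)$ to within $\epsilon LR$, deterministically, in time $nd\log^{O(1)}\frac2\epsilon$.
\end{corollary}

\begin{proof}
Let $\psi$ be the result of mollifying $\frac12\dist(\cdot,C_i)^2$ along the direction space $U$ of $C_i$. Then $\psi$ is smooth, and $\nabla^2\psi=I-M$ with $0\preceq M\preceq P_U$. Jensen's inequality gives $\|\nabla\psi\|^2\le2\psi$. For $\delta>0$ the function $\sqrt{2\psi+\delta}$ is an $L^2$ norm of nonnegative convex functions. So it is convex, and so is its $q$-th power. The Hessian of that power is
\[
w\big(I-M+(q-2)uu^\top\big),\qquad w=q(2\psi+\delta)^{q/2-1},\qquad u=\frac{\nabla\psi}{\sqrt{2\psi+\delta}},\qquad\|u\|\le1.
\]
It lies between $wI-A$ and $qwI$ for some $A\succeq0$ with $\operatorname{tr}A\le(k+1)w$. This property is preserved by nonnegative combinations. It implies that at most $k+1$ eigenvalues are smaller than $w/(k+2)$.

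Mollifying the maximum gives a convex combination of $p$ such Hessians, plus a positive semidefinite matrix of rank at most $p-1$. These approximations converge to $f$ uniformly on balls. A value and a subgradient of $f$ cost $O(nd)$, so the running time follows from Theorem~\ref{thm:upper} after rescaling.
\end{proof}

For the geometric median, $k=0$ and $p=q=1$. Let $x_0$ be the mean of the points, $R=f(x_0)/n$ and $L=n$. As in \cite{CLMPS}, a median $x_*$ satisfies $\|x_0-x_*\|\le f(x_*)/n\le R$ and $f(x_0)\le2f(x_*)$. So the output is a $(1+2\epsilon)$-approximate geometric median.

\end{document}
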